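# What Sparsity Saves in Stable Learning: The Sample Exponent of the Sign-Blind Reweighted Lasso on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable learning reweights the training sample to remove the dependence between stable variables $S$ and unstable variables $V$, which can take a very large sample. Sparse Variable Independence (SVI) aims to lower this cost, on the grounds that the Lasso tolerates some residual correlation. We determine how much this tolerance saves for well-conditioned Gaussian covariates in dimension $p$, when the weights are not tailored to the signs of the coefficients.

The sample threshold for sign recovery by the weighted Lasso is $\exp(J^*+o(p))$. Here $J^*$ is the least mutual information between $S$ and $V-BS$ over matrices $B$ whose rows have $\ell_1$ norm at most one. Below the threshold, with high probability, every weight vector fails on all but an exponentially small fraction of sign patterns. Above it, weights that know the covariance and the stable set succeed on all patterns, given a bounded nonlinear term, finite noise variance and coefficients above a constant.

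We then consider diffuse designs, where cross-covariances vanish entrywise and within-group covariances have bounded absolute row sums. For these, sparsity saves nothing in the exponent if the canonical correlations are at most $1/\sqrt2$. Beyond that value we find the largest possible saving, and a Hadamard design attains it.

## 1 Introduction

A predictor that must work under an unknown covariate shift should use the variables $S$ that determine the regression function and ignore the remaining variables $V$. Stable learning looks for $S$ by reweighting the sample until the covariates are decorrelated, and then fitting a weighted regression (Kuang et al. 2020; Shen et al. 2020). With exact independence and unlimited data, the fitted coefficients of $V$ vanish (Xu et al. 2022). A finite sample, however, may admit no suitable weights.

Yu et al. (2023) proposed SVI to ease this requirement. Their justification is a selection theorem for the Lasso in the style of Zhao and Yu (2006), in which independence is replaced by the much weaker irrepresentable condition. The theorem takes that condition as a hypothesis. It leaves open how many samples are needed before reweighting can deliver it, and hence how much has been saved.

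Existing tools do not settle this question. Chatterjee and Diaconis (2018) give the sample size for importance sampling toward one specified distribution. Hayakawa, Lyons and Oberhauser (2023) give the sample size for matching one specified moment vector. Here the learner may choose any acceptable covariance after seeing the data, and may use arbitrarily uneven weights. The condition also needs to hold only for the true sign pattern.

We answer the question for well-conditioned Gaussian designs, up to a factor $e^{o(p)}$. Our contributions are as follows.

- We prove a sample lower bound for the weighted Lasso that holds for all weight vectors at once. It applies to random signs even if the weights know the stable set and receive $o(p)$ bits of feedback from the outcomes.
- We construct sign-blind weights with the same exponent. They use the covariance and the stable set, and need standard conditions on signal and noise.
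- We find the largest saving over decorrelation on diffuse designs. It is zero up to canonical correlation $1/\sqrt2$ and positive afterwards. The proof rests on a sharp determinant inequality.

## 2 Problem Definition

*Notations.* The covariates are $X=(S,V)\in\mathbb R^{p_s}\times\mathbb R^{p_v}$, with $p=p_s+p_v$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $\|B\|_\infty$ is the largest $\ell_1$ norm of a row. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

Throughout, $X_1,\dots,X_n$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$. The blocks of $\Sigma$ are $\Sigma_S$, $\Sigma_V$ and $\Sigma_{VS}=\Sigma_{SV}^T$. The outcomes are

$$Y_i=\beta^TS_i+e_i,\qquad e_i=g(S_i)+\varepsilon_i,$$

where $g$ is a nonlinear term, $\varepsilon_i$ is noise, and $\sigma=\operatorname{sign}(\beta)\in\{\pm1\}^{p_s}$.

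A *weight vector* is any $w\in[0,1]^n$ with $\sum_iw_i=1$, and $\operatorname{Cov}_w$ is the centered covariance under $w$. We call $w$ *admissible* if $\operatorname{Cov}_w(S)$ is invertible, and then put

$$B_w=\operatorname{Cov}_w(V,S)\operatorname{Cov}_w(S)^{-1}.$$

**Definition 2.1 (Success).** A weight vector $w$ *succeeds* if, for some $\lambda>0$, the problem

$$\min_{a,b}\ \tfrac12\sum_iw_i(Y_i-a-b^TX_i)^2+\lambda\|b\|_1$$

has a unique solution, and this solution satisfies $\operatorname{sign}(b)=(\sigma,0)$.

**Problem 1 (Sign-blind reweighting).** How large must $n$ be before weights chosen without reference to $\sigma$ can succeed?

All weights computed from the covariates alone are sign-blind, including those of DWR (Kuang et al. 2020) and SRDO (Shen et al. 2020). So are the weights that SVI's masked objective produces from the true mask.

## 3 Method

### 3.1 Reweighting toward a prescribed regression

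Let $A=\Sigma_{VS}\Sigma_S^{-1}$ and $\Omega=\Sigma_V-A\Sigma_{SV}$. For a $p_v\times p_s$ matrix $B$, define

$$J(B)=I(S;V-BS)=\tfrac12\log\frac{\det\operatorname{Cov}(V-BS)}{\det\Omega},$$

$$w_B(X)=\exp\big(J(B)-(V-BS)^T\Omega^{-1}(A-B)S\big).\tag{1}$$

Under the distribution reweighted by $w_B$, the vector $V-BS$ is independent of $S$.

The case $B=0$ is our benchmark. With $\exp(I(S;V)+o(p))$ samples one can extract a large subsample in which $S$ and $V$ are essentially independent (Lemma A.4). With exponentially fewer, no admissible weights decorrelate them (Lemma A.3). Thus decorrelation has exponent $I(S;V)$, as the theory of importance sampling suggests.

### 3.2 Adding the sparsity constraint

**Motivation and main results.** The irrepresentable inequality $\|B\sigma\|_\infty\le1$ holds for every $\sigma$ exactly when $B$ lies in

$$\mathcal K=\{B:\|B\|_\infty\le1\}.$$

This suggests the exponent

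$$J^*=\min_{B\in\mathcal K}I(S;V-BS).$$

One might hope to do better by giving up most sign patterns, or by exploiting accidents of the sample. The first theorem rules out both.

**Theorem 3.1.** Fix $\kappa$ and $\gamma>0$. There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that the following hold for all large $p$.

(a) Let $\log n\le J^*-\gamma p$. With probability at least $1-e^{-p}$, the covariates have the following property. For every weight vector $w$ and every $e\in\mathbb R^n$, at most a fraction $e^{-cp}$ of the patterns $\sigma$ admit a $\beta$ of sign $\sigma$ on which $w$ succeeds.

(b) Let $\log n\ge J^*+\gamma p$ and $|g|\le1$. Let the noise be i.i.d. from a fixed law with $\mathbb E\varepsilon^2\le1$, independent of the covariates. There are randomized weights, computed from the covariates, $\Sigma$ and the partition $(S,V)$, that with probability $1-o(1)$ succeed for all $\beta$ with $\min_j|\beta_j|\ge C$.

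Part (b) uses only information that part (a) also grants, so the exponent in (a) cannot be improved. The saving due to sparsity is therefore $I(S;V)-J^*$. We next bound it when the dependence is spread over many weak correlations.

**Definition 3.1 (Diffuse designs).** A sequence of designs with $p\to\infty$ is *diffuse* if $\|\Sigma_S\|_\infty,\|\Sigma_V\|_\infty\le\kappa$ and the largest absolute entry of $\Sigma_{VS}$ tends to zero.

Strong correlations within $S$ or within $V$ are allowed. The largest canonical correlation is $\|R\|$, where $R=\Sigma_V^{-1/2}\Sigma_{VS}\Sigma_S^{-1/2}$.

**Theorem 3.2.** Fix $\rho\in(0,1)$. Every diffuse sequence with $\|R\|\le\rho$ satisfies

$$0\le I(S;V)-J^*\le\Gamma(\rho)\,p_v+o(p),\qquad
\Gamma(\rho)=\begin{cases}0,&\rho\le1/\sqrt2,\\[2pt]\dfrac14\log\dfrac1{4\rho^2(1-\rho^2)},&\rho>1/\sqrt2.\end{cases}$$

For every $\rho$, the Hadamard design of Section 4 attains the upper bound.

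**Feedback from the outcomes.** SVI lets the selection step influence the weights. Theorem 3.1(a) survives a linear number of bits of such feedback.

**Corollary 3.3.** In the setting of Theorem 3.1(a), let $\mathcal L$ be a list of at most $e^{cp/2}$ weight vectors. Let $\sigma$ be uniform and independent of $(X_1,\dots,X_n,e,\mathcal L)$. Any rule that picks $w\in\mathcal L$, even one that knows $\beta$, succeeds with probability at most $e^{-p}+e^{-cp/2}$.

For example, consider a loop that alternates the Lasso with weights computed from the covariates and the currently selected set. A fixed point with the correct signed support must use the weights of the true set, which form a list of length one. Below the threshold, the correct answer is therefore with high probability not even a fixed point of the loop.

**Scope.** The results concern the Lasso, which is the estimator in the theorem of Yu et al. They do not cover the stochastic gates and real-valued feedback in their implementation, or weights designed for one known sign pattern. The obstruction is specific to the method: when $g=0$, thresholded least squares needs only polynomially many samples. Because the error in the exponent is $o(p)$, the results are informative when $p_s$ and $p_v$ are both of order $p$.

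## 4 Examples

Take $p_s=p_v=m$ and $\Sigma_S=\Sigma_V=\mathrm{Id}$. The two designs below differ by an orthogonal transformation of $V$. Both have $I(S;V)=-\frac m2\log(1-\rho^2)$.

**Paired design.** Let $\Sigma_{VS}=\rho\,\mathrm{Id}$. Then $A\in\mathcal K$ and $J^*=0$, so sparsity removes the whole exponent.

**Hadamard design.** Let $m\ge2$ be a power of two and $\Sigma_{VS}=\rho H$, where $H$ is the normalized Sylvester matrix. It is symmetric and orthogonal, with trace zero and entries $\pm m^{-1/2}$. Theorem 3.2 gives

$$\lim_{m\to\infty}\frac{J^*}m=\begin{cases}\frac12\log\frac1{1-\rho^2},&\rho\le1/\sqrt2,\\[3pt]\frac14\log\frac{4\rho^2}{1-\rho^2},&\rho>1/\sqrt2.\end{cases}$$

The table lists the resulting thresholds for $m^{-1}\log n$.

| $\rho$ | 0.3 | 0.5 | $1/\sqrt2$ | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Decorrelation | 0.047 | 0.144 | 0.347 | 0.511 | 0.830 | 1.959 |
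| Sign-blind weights and Lasso | 0.047 | 0.144 | 0.347 | 0.490 | 0.709 | 1.321 |

- For $\rho\le1/\sqrt2$, the weighting function $w_0$ is optimal in the exponent. It produces $N(0,(1-\rho^2)\mathrm{Id})$. Making the Lasso work thus has the same exponent as making all covariates mutually independent.
- For $\rho>1/\sqrt2$, an asymptotically optimal target is $B=\sqrt{2\rho^2-1}\,\mathrm{Id}$. These weights *create* a correlation of constant size between $S_j$ and $V_j$, which were almost uncorrelated in the data.
- For every $\rho$, the exponent remains at least half that of decorrelation.

## 5 Conclusion

For well-conditioned Gaussian covariates and sign-blind weights, the Lasso replaces the sample exponent $I(S;V)$ by $\min_{B\in\mathcal K}I(S;V-BS)$. This can remove the entire cost of sparse dependence. For diffuse dependence it removes none of the exponent up to canonical correlation $1/\sqrt2$, and at most $\Gamma(\rho)p_v+o(p)$ afterwards. We leave nonconvex penalties under nonlinear misspecification open.

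## A Appendix

### A.1 Proofs

Unless stated otherwise, $C$ denotes a constant depending only on $\kappa$, and $p$ is large in terms of all fixed parameters.

#### Preliminaries

The vectors $Z=\Sigma_S^{-1/2}S$ and $\xi=\Omega^{-1/2}(V-AS)$ are independent standard Gaussians. Put

$$\Delta(B)=\Omega^{-1/2}(A-B)\Sigma_S^{1/2},\qquad F(D)=\tfrac12\log\det(\mathrm{Id}+D^TD).$$

Then $\Omega^{-1/2}(V-BS)=\xi+\Delta(B)Z$, and so $J(B)=F(\Delta(B))$.

The function $s\mapsto\frac12\log(1+s^2)$ on $[0,\infty)$ is increasing, 1-Lipschitz and at most $s$. Mirsky's inequality and the interlacing of singular values give

$$|F(D)-F(D')|\le\sqrt p\,\|D-D'\|_F,\tag{2}$$

$$F(D')\ge F(D)-\sqrt r\,\|D\|_F\quad\text{if }\operatorname{rank}(D-D')\le r.\tag{3}$$

For $B\in\mathcal K$ we have $\|B\|_F\le\sqrt p$, and hence

$$\|\Delta(B)\|_F\le C\sqrt p,\qquad J(B)\le C\sqrt{p_sp}.\tag{4}$$

**Lemma A.1.** For $\gamma>0$ there are $\eta,L>0$, depending only on $\kappa$ and $\gamma$, and a matrix $B$ with

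$$\|B\|_\infty\le1-\eta,\qquad\|B^T\|_\infty\le L,\qquad\|B\|\le\sqrt L,\qquad J(B)\le J^*+\gamma p.$$

*Proof.* A minimizer in $\mathcal K$ has at most $p/L$ columns of $\ell_1$ norm above $L$. Set them to zero and multiply the result by $1-\eta$. By (2)–(4), $J$ increases by at most $C(L^{-1/2}+\eta)p$. Finally, $\|B\|^2\le\|B\|_\infty\|B^T\|_\infty$. ∎

Call two matrices *$\nu$-close* if their difference is the sum of a matrix of rank at most $\nu p$ and a matrix of squared Frobenius norm at most $\nu p$. The lower bound has two parts. Success on many sign patterns forces $B_w$ to be close to $\mathcal K$, and a small sample admits no such $B_w$.

#### Matrices that serve many sign patterns

**Lemma A.2.** For every $\nu>0$ there is $c>0$ such that the following holds for large $p$. Let $B\in\mathbb R^{p_v\times p_s}$ and $\zeta\in\mathbb R^{p_v}$. Suppose that

$$\mathcal A=\{\sigma\in\{\pm1\}^{p_s}:\|B\sigma+t\zeta\|_\infty\le1\text{ for some }t\in\mathbb R\}$$

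has uniform measure at least $e^{-cp}$. Then $B$ is $\nu$-close to an element of $\mathcal K$.

*Proof.* Let $\sigma$ be uniform. Talagrand's (1995) inequality states that a convex $M$-Lipschitz function $f$ satisfies $\mathbb P(|f(\sigma)-\operatorname{Med}f|\ge t)\le4e^{-t^2/(16M^2)}$. If also $f\ge0$ and $h\ge1$, it follows that

$$\mathbb P(f\le a)\ge e^{-h}\quad\Longrightarrow\quad\|f\|_{L^2}\le a+C_0M\sqrt h,\tag{5}$$

with $C_0$ absolute. We will choose $0<c<\tau<1$.

*Step 1: removing a few directions.* Let $B_1$ be $B$ with its columns projected onto $\zeta^\perp$. Let $s_1\ge s_2\ge\cdots$ be its singular values, extended by zeros. On $\mathcal A$, the vector $B_1\sigma$ is the projection of a point of the cube $\mathcal C=[-1,1]^{p_v}$, so $\|B_1\sigma\|\le\sqrt p$.

Let $B_2$ be $B_1$ with its singular values capped at $c^{-1/2}$. Applying (5) to $f=\|B_2\sigma\|\le\|B_1\sigma\|$ gives

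$$\sum_j\min(s_j^2,1/c)\le(1+C_0)^2p.$$

If $c$ is small in terms of $\tau$, some integer $r\in[cp,\tau p]$ has $s_r^2\le\tau p/r$. Otherwise the sum would be at least $\tau p\sum_{cp\le r\le\tau p}1/r\ge\tau p(\log(\tau/c)-1)$, which is too large.

Let $\mathcal U$ be spanned by $\zeta$ and those of the first $r$ left singular vectors of $B_1$ that have nonzero singular value. Let $B'$ be $B$ with its columns projected onto $\mathcal U^\perp$. Then

$$\operatorname{rank}(B-B')\le r+1,\qquad\|B'\|\le\sqrt{\tau p/r}.$$

*Step 2: passing to typical signs.* For each $\sigma\in\mathcal A$ there is $z\in\mathcal U$ with $\|z\|\le\sqrt p$ and $B'\sigma+z\in\mathcal C$, namely the projection of $B\sigma+t\zeta$ onto $\mathcal U$. This ball in $\mathcal U$ has a $\tau\sqrt p$-net of size at most $(3/\tau)^{r+1}$. Hence some fixed $z$ satisfies

$$\mathbb P\big(\operatorname{dist}(B'\sigma+z,\mathcal C)\le\tau\sqrt p\big)\ge e^{-cp}(\tau/3)^{r+1}\ge e^{-3r\log(3/\tau)}.$$

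By (5),

$$\mathbb E\operatorname{dist}(B'\sigma+z,\mathcal C)^2\le\omega^2p,\qquad\omega=\tau+C_0\sqrt{3\tau\log(3/\tau)}.$$

The left side is convex and even in $z$, so the bound also holds at $z=0$. Write $\phi(b)=\|(|b^T\sigma|-1)_+\|_{L^2}$. The rows $b_j$ of $B'$ then satisfy $\sum_j\phi(b_j)^2\le\omega^2p$.

*Step 3: rounding each row.* Let $t\ge1$, $\|x\|_\infty\le1$ and $\|x\|\le t$. The probability density $\prod_l(1+x_l\sigma_l)$ gives $\sigma$ mean $x$, and its $L^2$ norm is at most $e^{t^2/2}$. By Cauchy–Schwarz,

$$b^Tx\le1+e^{t^2/2}\phi(b).$$

For $\|u\|\le1$, apply this to $x=u/\max(\|u\|_\infty,1/t)$. It shows that the Euclidean distance from $b$ to the unit $\ell_1$ ball is

$$\sup_{\|u\|\le1}\big(b^Tu-\|u\|_\infty\big)\le1/t+e^{t^2/2}\phi(b).$$

So $B'$ is within $(1/t+e^{t^2/2}\omega)\sqrt p$ of $\mathcal K$ in Frobenius norm. Choose $t$ large, then $\tau<\nu/2$ small, and then $c$. ∎

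#### A bound over all weight vectors

**Lemma A.3.** For every $\gamma>0$ there is $\nu=\nu(\kappa,\gamma)>0$ such that the following holds for large $p$ with probability at least $1-e^{-p}$. No admissible $w$ has $B_w$ $\nu$-close to a matrix $B\in\mathcal K$ with $J(B)\ge\log n+\gamma p$.

The difficulty is that an exponentially large sample contains atypical points, and these may carry nearly all the weight. We project out the heaviest points. Their number is chosen at the maximum of a sequence of partial sums, as in the classical cycle lemma.

*Proof.* We may assume that such a $B$ exists. By (4), $\log n\le Cp$ and $p_s\ge\gamma^2p/C$. Outside an event of probability $e^{-2p}$,

$$\max_i(\|Z_i\|+\|\xi_i\|)\le C\sqrt p.\tag{6}$$

Let $\delta$ be small in terms of $\kappa$ and $\gamma$. Put $\nu=\delta^3$ and $K=\lceil\sqrt\delta\,p\rceil$, so that $K\le p_s$.

*Step 1: a finite family of tests.* Let $d=\lceil1/\nu\rceil$. A vector in the unit $\ell_1$ ball is the mean of a random vector that is zero or a signed coordinate vector. An average of $d$ independent copies has mean squared error at most $1/d$. Applied row by row, this gives a $\sqrt{\nu p}$-net of $\mathcal K$ in Frobenius norm, contained in $\mathcal K$ and of size at most $(2p+1)^{dp}$.

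Keep the net points $B_0$ with $J(B_0)\ge\log n+3\gamma p/4$. By (2), they still cover every $B$ in the statement. For each of them, let $\Delta_0$ be $\Delta(B_0)$ with all singular values above $\delta^{-1/2}$ set to zero. By (4), this is a change of rank at most $C\delta p$.

Let $r=\lfloor C_1\delta p\rfloor$, with $C_1=C_1(\kappa)$ large enough for Step 3. An orthogonal projection on $\mathbb R^{p_v}$ of corank at most $r$ has the form $\mathrm{Id}-WW^T$, where $W$ is $p_v\times r$ and $\|W\|\le1$. By the volume bound, these projections contain a $\delta^2$-net in operator norm of size at most $(5/\delta^2)^{rp}$.

Let $\mathcal N$ consist of the pairs $(\Pi,D)$ with $\Pi$ in this net and $D=\Pi\Delta_0$ for one of the matrices $\Delta_0$. For large $p$,

$$\log|\mathcal N|\le C\delta\log(1/\delta)\,p^2.\tag{7}$$

*Step 2: all orderings of the sample.* Fix $(\Pi,D)\in\mathcal N$ and an ordering $i_1,\dots,i_n$. For $0\le k\le K$, let $P_k$ be the orthogonal projection onto $\{DZ_{i_1},\dots,DZ_{i_k}\}^\perp$, and let $T_k=P_kD$. These matrices have three properties:

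- $T_kZ_{i_j}=0$ for $j\le k$;
- $\operatorname{range}T_k\subseteq\operatorname{range}D\subseteq\operatorname{range}\Pi$, and $\|T_k\|\le\delta^{-1/2}$;
- $\operatorname{rank}(T_k-\Delta(B_0))\le C\sqrt\delta\,p$, so (3) and (4) give $F(T_k)\ge\log n+\gamma p/2$.

For $k<j$ define

$$q_{k,j}=-\langle\xi_{i_j}+DZ_{i_j},\,T_kZ_{i_j}\rangle.$$

Condition on the first $j-1$ points, which fixes $T_k$. Since $\langle DZ,T_kZ\rangle=\|T_kZ\|^2$, integrating first over $\xi$ and then over $Z$ gives

$$\mathbb E\,e^{q_{k,j}}=\mathbb E\,e^{-\|T_kZ\|^2/2}=e^{-F(T_k)}.$$

Put

$$u_j=\frac{\gamma p}4+\max_{0\le k\le\min(j-1,K)}q_{k,j},\qquad U_\ell=\sum_{j\le\ell}u_j,\qquad U_0=0.$$

The conditional mean of $e^{u_j}$ is at most $(K+1)e^{-\gamma p/4}/n\le e^{-\gamma p/8}/n$. Hence

$$\mathbb P(U_\ell\ge0)\le n^{-\ell}e^{-\gamma p\ell/8}.$$

The sum $U_\ell$ depends on the ordering only through $(i_1,\dots,i_\ell)$, for which there are at most $n^\ell$ choices. A union bound shows that

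$$U_\ell<0\quad\text{for all pairs in }\mathcal N,\text{ all orderings and all }\ell>K,\tag{8}$$

except with probability $2|\mathcal N|e^{-\gamma pK/8}$. By (7), this is at most $e^{-2p}$ for small $\delta$ and large $p$, because $\delta\log(1/\delta)=o(\sqrt\delta)$. From now on assume (6) and (8).

*Step 3: the normal equations.* Suppose $w$ and $B$ violate the lemma, and let $B_0$ be a retained net point near $B$. Then $\Delta(B_w)-\Delta_0$ is the sum of a matrix of rank at most $C\delta p$ and a matrix of squared Frobenius norm at most $C\delta^3p$. The second matrix has at most $C\delta p$ singular values above $\delta$.

So there is an orthogonal projection $\Pi'$ of corank at most $r$ with $\|\Pi'(\Delta(B_w)-\Delta_0)\|\le\delta$ that also annihilates the vector $\sum_iw_i(\xi_i+\Delta(B_w)Z_i)$. Put

$$y_i=\Pi'(\xi_i+\Delta(B_w)Z_i)=\Pi'\Omega^{-1/2}(V_i-B_wS_i).$$

These vectors have weighted mean zero, and $\operatorname{Cov}_w(y,Z)=0$ by the definition of $B_w$. Therefore

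$$\sum_iw_i\,y_iZ_i^T=0.\tag{9}$$

Choose $\Pi$ in the net with $\|\Pi-\Pi'\|\le\delta^2$, and let $D=\Pi\Delta_0$. By (6),

$$\|y_i-\Pi\xi_i-DZ_i\|\le C\delta\sqrt p.\tag{10}$$

*Step 4: the contradiction.* Order the sample so that $w_{i_1}\ge\dots\ge w_{i_n}$, and set $w_{i_{n+1}}=0$. Let $k$ maximize $U_k$ over $0\le k\le n$. By (8), $k\le K$. Summation by parts gives

$$\sum_{j>k}w_{i_j}u_j=\sum_{\ell>k}(w_{i_\ell}-w_{i_{\ell+1}})(U_\ell-U_k)\le0.$$

For $j>k$, (10) and the second property of $T_k$ give

$$\langle y_{i_j},T_kZ_{i_j}\rangle\ge-q_{k,j}-C\sqrt\delta\,p\ge-u_j+(\gamma/4-C\sqrt\delta)p.$$

Take the Frobenius inner product of (9) with $T_k$. The first $k$ terms vanish, and so

$$0=\sum_{j>k}w_{i_j}\langle y_{i_j},T_kZ_{i_j}\rangle\ge(\gamma/4-C\sqrt\delta)\,p\sum_{j>k}w_{i_j}.$$

An admissible $w$ has at least $p_s+1>k$ positive entries. The right side is therefore positive for small $\delta$, a contradiction. ∎

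**Proof of Theorem 3.1(a).** Suppose $w$ succeeds, with solution $(\hat b_S,0)$.

First, $w$ is admissible. Otherwise move $\hat b_S$ slightly along a null vector of $\operatorname{Cov}_w(S)$ and adjust the intercept. The loss is constant and the penalty is locally linear along this line, which contradicts having a unique minimizer.

The optimality conditions are

$$\operatorname{Cov}_w(S,Y-\hat b_S^TS)=\lambda\sigma,\qquad\|\operatorname{Cov}_w(V,Y-\hat b_S^TS)\|_\infty\le\lambda.$$

Write $V=B_wS+(V-B_wS)$. Given the first condition, the second is equivalent to

$$\|B_w\sigma+\zeta/\lambda\|_\infty\le1,\qquad\zeta=\operatorname{Cov}_w(V-B_wS,e).\tag{11}$$

Neither $B_w$ nor $\zeta$ depends on $\beta$.

Take $\nu$ from Lemma A.3 and then $c$ from Lemma A.2. If some pair $(w,e)$ succeeds on more than a fraction $e^{-cp}$ of the patterns, Lemma A.2 makes $B_w$ $\nu$-close to some $B\in\mathcal K$. Since $J(B)\ge J^*\ge\log n+\gamma p$, this is impossible on the event of Lemma A.3. ∎

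**Proof of Corollary 3.3.** Condition on $(X_1,\dots,X_n,e,\mathcal L)$. On the event of Theorem 3.1(a), take a union bound over $\mathcal L$. ∎

#### The matching construction

Write $\Delta=\Delta(B)$. Let $Q_B$ be the law under which $Z\sim N(0,(\mathrm{Id}+\Delta^T\Delta)^{-1})$ and $\xi'=\xi+\Delta Z$ is a standard Gaussian independent of $Z$. Dividing the Gaussian densities shows that its density relative to the training law is $\exp(J(B)-\langle\xi',\Delta Z\rangle)$. This is the function $w_B$ of (1).

**Lemma A.4.** Fix $\gamma>0$ and let $\log n\ge J(B)+\gamma p$. One can select $N=p^4$ sample points, without using the outcomes, whose joint law is within $o(1)$ of $Q_B^{\otimes N}$ in total variation.

*Proof.* Under $Q_B$ we have $\operatorname{Cov}(\Delta Z)\preceq\mathrm{Id}$. Hence, for $0<t<1$,

$$\mathbb E_{Q_B}e^{-t\langle\xi',\Delta Z\rangle}\le(1-t^2)^{-p/2}.$$

Let $h=J(B)+\gamma p/2$. Taking $t$ small gives $Q_B(w_B>e^h)\le e^{-c'p}$ for some $c'=c'(\gamma)>0$.

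Accept each $X_i$ independently with probability $e^{-h}w_B(X_i)\mathbf 1\{w_B(X_i)\le e^h\}$. The number accepted is binomial with mean at least $e^{\gamma p/2}/2$, so it exceeds $N$ with probability $1-o(1)$. The accepted points are i.i.d. from $Q_B$ conditioned on $w_B\le e^h$. Keep the first $N$. Removing the conditioning costs at most $Ne^{-c'p}$ in total variation. ∎

**Proof of Theorem 3.1(b).** Apply Lemmas A.1 and A.4, each with $\gamma/2$. Put weight $1/N$ on the selected points and take $\lambda=1/p$. We may treat these points as i.i.d. from $Q_B$. Constants may now depend on $\gamma$ as well.

Since $\|B\|\le\sqrt L$, the covariance of $S$ under $Q_B$ is bounded below. With probability $1-o(1)$, we therefore have $\|\operatorname{Cov}_w(S)^{-1}\|\le C$ and $\operatorname{Var}_w(e)\le C$.

Let $\tilde e$ be the residual of the weighted regression of $e$ on $S$ and a constant. Then

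$$B_w-B=\operatorname{Cov}_w(V-BS,S)\operatorname{Cov}_w(S)^{-1},\qquad\zeta=\operatorname{Cov}_w(V-BS,\tilde e).$$

The vectors $V_i-BS_i$ are i.i.d. $N(0,\Omega)$ and independent of all $(S_j,e_j)$. Given the latter, every entry of $B_w-B$ and of $\zeta$ is a centered Gaussian with variance at most $C/N$. With probability $1-o(1)$, all these entries are $O(\sqrt{\log p}/p^2)$. For all $\sigma$ at once, we then have

$$\|B_w\sigma+\zeta/\lambda\|_\infty\le1-\eta+o(1)<1.$$

Define

$$\hat b_S=\beta+\operatorname{Cov}_w(S)^{-1}\big(\operatorname{Cov}_w(S,e)-\lambda\sigma\big).$$

It satisfies

$$\|\hat b_S-\beta\|\le\|\operatorname{Cov}_w(S)^{-1}\|^{1/2}\operatorname{Var}_w(e)^{1/2}+C\lambda\sqrt p\le C'.$$

If $\min_j|\beta_j|>C'$, then $\hat b_S$ has sign $\sigma$. By (11), $(\hat b_S,0)$ satisfies the optimality conditions. It is the unique solution because $\operatorname{Cov}_w(X)$ is almost surely invertible. ∎

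#### A determinant inequality

Let $1/\sqrt2\le\rho<1$ and $\alpha=2\rho^2-1$. For $x\ge0$ put

$$\theta(x)=\sqrt{x^2+2x+\alpha^2},\qquad\mu(x)=\frac1{2\theta(x)}\log\frac{1+x+\theta(x)}{1+x-\theta(x)}.$$

With the convention $\mu=1$ when $\theta=0$, the function $\mu$ is continuous.

**Lemma A.5.** Let $R,G$ be real $m\times m'$ matrices with $\|R\|\le\rho$. Then $M=\mathrm{Id}+GG^T-RG^T-GR^T$ satisfies

$$\log\det M\ge\frac m2\log(1-\alpha^2)-2\operatorname{tr}\big(R^T\mu(GG^T)G\big).$$

*Proof.* We begin with scalars. Direct computation gives

$$(1+x)^2-\theta^2=1-\alpha^2,\qquad\theta^2=4\rho^2x+(x-\alpha)^2.$$

For $q>0$ let

$$\psi(q,x)=q(1+x)-1-\log q-\tfrac12\log(1-\alpha^2).$$

With $t_\pm=q(1+x\pm\theta)$, the first identity gives

$$\psi\pm\theta(q-\mu)=t_\pm-1-\log t_\pm\ge0.$$

So $\psi\ge\theta|q-\mu|$. By the second identity, the functions $\psi^\pm=\psi\pm(x-\alpha)(q-\mu)$ satisfy

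$$\psi^\pm\ge0,\qquad\psi^+\psi^-\ge4\rho^2x(q-\mu)^2.\tag{12}$$

In $\psi^-$ the product $qx$ cancels. Thus $\psi^-$ is a function of $q$ plus a function of $x$.

We now pass to matrices. Padding with zero columns, assume $m'\ge m$. The matrix $M=\mathrm{Id}-RR^T+(G-R)(G-R)^T$ is positive definite. Write

$$M^{-1}=\sum_{k=1}^mq_kv_kv_k^T,\qquad G=\sum_{j=1}^m\sqrt{x_j}\,f_jh_j^T,$$

with orthonormal systems $(v_k)$, $(f_j)$ and $(h_j)$. Put $o_{kj}=v_k^Tf_j$ and $r_{kj}=v_k^TRh_j/\rho$. All row and column sums of $(o_{kj}^2)$ equal one, and those of $(r_{kj}^2)$ are at most one.

Write $\psi_{kj}$ and $\psi_{kj}^\pm$ for the values at $(q_k,x_j)$. We have $\psi^-_{kj}=a_k+d_j\ge0$ for some numbers $a_k,d_j$. Shifting a constant so that $\min_ka_k=0$ makes all of them nonnegative. Hence

$$\sum_{k,j}\psi^-_{kj}r_{kj}^2\le\sum_ka_k+\sum_jd_j=\sum_{k,j}\psi^-_{kj}o_{kj}^2.\tag{13}$$

By (12), the arithmetic–geometric mean inequality and (13),

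$$\begin{aligned}
2\operatorname{tr}\big(R^T(M^{-1}-\mu(GG^T))G\big)
&=\sum_{k,j}2\rho\sqrt{x_j}\,(q_k-\mu(x_j))\,r_{kj}o_{kj}\\
&\le\tfrac12\sum_{k,j}\big(\psi^-_{kj}r_{kj}^2+\psi^+_{kj}o_{kj}^2\big)\\
&\le\sum_{k,j}\psi_{kj}\,o_{kj}^2\\
&=\operatorname{tr}\big(M^{-1}(\mathrm{Id}+GG^T)\big)-m+\log\det M-\tfrac m2\log(1-\alpha^2).
\end{aligned}$$

Finally, $\operatorname{tr}(M^{-1}M)=m$ says that $\operatorname{tr}(M^{-1}(\mathrm{Id}+GG^T))-m=2\operatorname{tr}(R^TM^{-1}G)$. Cancelling this term from both sides proves the lemma. ∎

**Proof of Theorem 3.2.** Since $0\in\mathcal K$, we have $J^*\le I(S;V)$. For the upper bound on the saving we may assume $\rho\ge1/\sqrt2$, because $\Gamma(1/\sqrt2)=0$.

Fix $\gamma>0$, take $B$ from Lemma A.1, and let $G=\Sigma_V^{-1/2}B\Sigma_S^{1/2}$. The covariance of $\Sigma_V^{-1/2}(V-BS)$ is the matrix $M$ of Lemma A.5. Since $1-\alpha^2=4\rho^2(1-\rho^2)$, that lemma gives

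$$J(B)-I(S;V)=\tfrac12\log\det M\ge-\Gamma(\rho)p_v-\operatorname{tr}(\Sigma_{SV}W),$$

where

$$W=\Sigma_V^{-1/2}\,\mu\big(\Sigma_V^{-1/2}B\Sigma_SB^T\Sigma_V^{-1/2}\big)\,\Sigma_V^{-1/2}B.$$

Approximate $\mu$ uniformly on $[0,\kappa^2L]$ by a polynomial, and then do the same for $t^{-1/2}$ on $[1/\kappa,\kappa]$. This gives a matrix $W'$ with $\|W-W'\|\le\gamma$. It is a polynomial in $\Sigma_S,\Sigma_V,B,B^T$ whose degree and coefficients depend only on $\kappa,\rho,\gamma$.

The norm $\|\cdot\|_\infty$ is submultiplicative and bounded on these four matrices. So $\|W'\|_\infty\le C(\kappa,\rho,\gamma)$, and

$$|\operatorname{tr}(\Sigma_{SV}W)|\le\kappa\gamma p+p\,\|W'\|_\infty\max_{j,l}|(\Sigma_{VS})_{jl}|=\kappa\gamma p+o(p).$$

Therefore

$$I(S;V)-J^*\le\Gamma(\rho)p_v+(1+\kappa)\gamma p+o(p).$$

Letting $\gamma\to0$ proves the bound.

The Hadamard design is diffuse, with $\|R\|=\rho$ and $\kappa=1/(1-\rho)$. For $\rho\le1/\sqrt2$ it attains the bound trivially. For larger $\rho$, take $B=\sqrt\alpha\,\mathrm{Id}\in\mathcal K$. The eigenvalues $\pm1$ of $H$ each have multiplicity $m/2$, so

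$$\det\operatorname{Cov}(V-BS)=\big((1+\alpha)^2-4\rho^2\alpha\big)^{m/2}=(1-\alpha^2)^{m/2}.$$

Hence $J(B)=I(S;V)-\Gamma(\rho)m$, and the bound is attained. ∎

### A.2 Related Work

**Stable learning.** The closest work is Yu et al. (2023), from which we take the outcome model and the combination of reweighting with sign recovery. Xu et al. (2022) bound the coefficient error in terms of the error in estimating independence weights. Polo and Vicente (2020) relate effective sample size to dimension under covariate shift. We know of no earlier sample threshold for selection that is optimized over all weights.

**The irrepresentable condition.** Its role in Lasso selection was established by Zhao and Yu (2006), Meinshausen and Bühlmann (2006), Zou (2006) and Wainwright (2009). Jia and Rohe (2012) enforce it for $n\ge p$ by multiplying the data by a dense matrix, and note that diagonal matrices can be harmful. Reweighting is the diagonal case, and Theorem 3.1 shows that its best sign-blind form can need exponentially many samples. Kelner et al. (2021) prove lower bounds for preconditioners that change the basis of the penalty, which is a different class of methods.

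**Importance sampling and convex hulls.** The principle that a change of measure costs the exponential of a Kullback–Leibler divergence was made precise by Chatterjee and Diaconis (2018), and Lemma A.4 is a rejection-sampling instance of it. Separating a fixed target from a random convex hull by a half-space and a Chernoff bound goes back to Dyer, Füredi and McDiarmid (1992). Hayakawa, Lyons and Oberhauser (2023) give sharp general bounds through Tukey depth. Lemma A.3 starts from the same idea, but keeps the exact exponent for data-dependent targets and unbounded low-rank perturbations.

**Tools.** The net of $\mathcal K$ uses Maurey's empirical method (Pisier 1981). Step 3 of Lemma A.2 is a variant of the $\ell_1$–$\ell_2$ decomposition of Rademacher sums due to Montgomery-Smith (1990).
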